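# A sharper Hoeffding's inequality for unequal means under full and limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ random variables in $[0,1]$ whose means have average $p$ and variance $\sigma^2<p(1-p)$. We give closed-form bounds on the probability that their average exceeds $p+t$. For independent variables, our bound is exponentially smaller than Zheng's refinement of Hoeffding's inequality when $\sigma>0$, and for fixed $p,\sigma^2,t$ it is optimal up to a factor bounded in $n$. For $2d$-wise independent variables, we obtain an explicit exponent for every $d$, with a prefactor quadratic in $d$. If $t\le 2(p(1-p)-\sigma^2)$ and $d$ is proportional to $n$, this exponent is also the best possible.

## 1 Introduction

Hoeffding's inequality [8] is the standard estimate for the upper tail of an average of independent bounded random variables. In hashing, sampling and derandomization, the summands often have different means. They are also often only $k$-wise independent, meaning that every subfamily of at most $k$ of them is independent. This paper studies how these two features affect the tail.

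Throughout, $X_1,\dots,X_n$ take values in $[0,1]$ and have average $\bar X$. We write $Y_i=1-X_i$, $p_i=\mathrm E X_i$, $q_i=1-p_i$, and

$$p=\frac1n\sum_{i=1}^n p_i,\qquad q=1-p,\qquad \sigma^2=\frac1n\sum_{i=1}^n(p_i-p)^2,\qquad v=pq-\sigma^2=\frac1n\sum_{i=1}^np_iq_i .$$

If $v=0$, every $X_i$ is constant, so we assume $v>0$. We also assume $0<t<q$. We first recall the result to be improved, with its short proof.

**Theorem 1.** (Hoeffding [8], Zheng [16]) *If the $X_i$ are independent, then $P(\bar X\ge p+t)\le U_N\le U_H$, where*

$$U_H=\min_{0<x<1}\frac{(1-qx)^n}{(1-x)^{n(q-t)}},\qquad U_N=\min_{0<x<1}\frac{(1-qx-\sigma^2x^2/2)^n}{(1-x)^{n(q-t)}}.\tag{1}$$

*Proof.* The event is $\sum Y_i\le n(q-t)$. Since $(1-x)^{Y_i}\le 1-xY_i$, Markov's inequality gives

$$P(\bar X\ge p+t)\le(1-x)^{-n(q-t)}\prod_{i=1}^n(1-q_ix).\tag{2}$$

For numbers in $(0,1]$, the geometric mean is at most the arithmetic mean minus half the variance [4]. Apply this to the numbers $1-q_ix$. □

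Here $U_H$ is Hoeffding's bound and $U_N$ is Zheng's. Other refinements are due to From and Swift [6] and From [5]. Talagrand [15] and Bentkus [3] improve the factor in front of $U_H$. Bounds that use all the individual means, such as Eq. (2) and those in [11], can be smaller for particular means, but in general require numerical optimization.

Schmidt, Siegel and Srinivasan [13] proved that $U_H$ remains valid under $\lceil nt/q\rceil$-wise independence. For smaller $k$, the usual tools are estimates of the $k$th central moment [1, 13, 14], which do not identify the worst-case exponent when $k$ is proportional to $n$. More precise results are known for the event that identically distributed bits all equal 1 [2, 12].

In Section 2 we replace $U_N$ by a bound with the optimal exponent, and then extend it to $2d$-wise independence for every $d$. The extension is the main contribution. Section 3 proves matching lower bounds. For fixed $p,\sigma^2,t$ and large $n$, these cover all $t$ under full independence. When $d$ is proportional to $n$, they match in the exponent for all $t\le2v$.

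## 2 The sharper Hoeffding's inequality

Put

$$b=q+\frac{\sigma^2}{q},\qquad a=1-b,\qquad m=\frac{nq}{b},\qquad y=b\Big(1-\frac tq\Big).$$

Then $0<y<b<1$, $m\le n$, and

$$\sum q_i=mb,\qquad \sum q_i^2=mb^2,\qquad my=n(q-t),\qquad mab=nv.\tag{3}$$

Thus the $q_i$ have the same sum and sum of squares as $m$ copies of $b$, although $m$ need not be an integer. The following lemma takes the place of the arithmetic-geometric mean inequality. Its proof uses Hermite interpolation, a classical device in moment problems [10].

**Lemma 1.** (Product Inequality) *Let $Q(x)=(1+\alpha x)(1+\beta x)$ with $\alpha,\beta>-1$. If $Q(b)\le1$, then*

$$\prod_{i=1}^nQ(q_i)\le Q(b)^m .$$

*Proof.* Let $h=\log Q$. Let $g(x)=c_1x+c_2x^2+c_3x^3$ have the same values and first derivatives as $h$ at $0$ and $b$. For $x\in[0,1]$ there is $\xi\in[0,1]$ with

$$h(x)-g(x)=h^{(4)}(\xi)\,x^2(x-b)^2/24\le0 .$$

With $\chi(x)=x-1/x-2\log x$, the leading coefficient satisfies

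$$b^3c_3=b\,\big(h'(0)+h'(b)\big)-2h(b)=\chi(1+\alpha b)+\chi(1+\beta b).$$

We have $\chi'(x)=(1-1/x)^2\ge0$ and $\chi(1/x)=-\chi(x)$. Since $1+\alpha b\le1/(1+\beta b)$, it follows that $c_3\le0$. The Cauchy–Schwarz inequality and Eq. (3) give $\sum q_i^3\ge mb^3$. Hence $\sum h(q_i)\le\sum g(q_i)\le m\,g(b)=m\,h(b)$. □

To state the main result, define

$$I=y\log\frac yb+(1-y)\log\frac{1-y}{a},\qquad w=\frac{b(1-y)}{ay}>1,\qquad \delta_*=\Big(\sqrt{b(1-y)}-\sqrt{ay}\Big)^2,$$

and $\phi(z)=y\log(1-az)+(1-y)\log(1+bz)$. For $0<\delta<\delta_*$, let

$$A=ab(1-\delta),\qquad B=b-y-\delta(b-a),\qquad z_\delta=\frac{B-\sqrt{B^2-4A\delta}}{2A},$$

$$J(\delta)=2\phi(z_\delta)-\delta\log(abz_\delta^2)+\delta\log\delta+(1-\delta)\log(1-\delta).\tag{4}$$

For $\delta\ge\delta_*$, let $J(\delta)=I$.

**Theorem 2.** (Sharper Hoeffding's Inequality) *Let $v>0$ and $0<t<q$.*

*(i) If the $X_i$ are independent, then*

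$$P(\bar X\ge p+t)\le\min\left\{1,\ \Big(1+\frac e{\log w}\Big)\sqrt{\frac{\pi w}{8nv}}\right\}e^{-mI}.\tag{5}$$

*(ii) If the $X_i$ are $2d$-wise independent, where $d\ge1$ is an integer, then*

$$P(\bar X\ge p+t)\le4(d+1)(4+d\log w)\,e^{-mJ(d/m)}.\tag{6}$$

Two more lemmas are needed. The first shows that $J$ is well defined and expresses it as a minimum. Define $z_*\in(0,1/a)$ by $(1-az_*)/(1+bz_*)=w^{-1/2}$, and put

$$D(z)=z\phi'(z)=1-\frac y{1-az}-\frac{1-y}{1+bz}.$$

For $0<z\le z_*$, put

$$\theta(z)=\frac{D(z)}{abz^2(1-D(z))},\qquad \Psi(z)=2\phi(z)-\log\big(1+\theta(z)abz^2\big).$$

**Lemma 2.** *(a) $D'>0$ on $[0,z_*)$ and $D(z_*)=\delta_*$. For $0<\delta<\delta_*$, the number $z_\delta$ is the solution of $D(z)=\delta$ in $(0,z_*)$.*

*(b) On $(0,z_*]$ we have $\theta\ge1$ and $\Psi\ge0$, with $\theta(z_*)=1$ and $\Psi(z_*)=I$. If $s=z/(1+bz)$, then*

$$(1-bs)^2+\theta(z)s^2ab=(1-s)^{2y}e^{-\Psi(z)}.\tag{7}$$

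*(c) For every $\delta>0$,*

$$J(\delta)=\min_{0<z\le z_*}\{\delta\log\theta(z)+\Psi(z)\}.\tag{8}$$

*The function $J$ is nonnegative, nondecreasing and continuous, and $J(\delta)<I$ for $\delta<\delta_*$.*

*Proof.* (a) On $[0,1/a)$ the function $D$ is strictly concave, starts at $0$, and tends to $-\infty$. Since $b(1-az)+a(1+bz)=1$, the Cauchy–Schwarz inequality gives

$$1-D(z)\ge\Big(\sqrt{by}+\sqrt{a(1-y)}\Big)^2=1-\delta_*,$$

with equality at $z_*$. So for $0<\delta<\delta_*$, the equation $D(z)=\delta$ has one solution on each side of $z_*$. Clearing denominators turns it into $Az^2-Bz+\delta=0$, whose smaller root is $z_\delta$.

(b) Write $\eta=(b-y)/(ab)$ and $\gamma=a-y$, and note that $1-\gamma z>0$ on $[0,1/a)$. Direct computation gives

$$D'(z)=\frac{ab(\eta-2z+\gamma z^2)}{(1-az)^2(1+bz)^2},\qquad \theta(z)=\frac{\eta-z}{z(1-\gamma z)},\qquad \theta'(z)=-\frac{\eta-2\gamma\eta z+\gamma z^2}{z^2(1-\gamma z)^2}.$$

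From $D'(z_*)=0$ we get $\eta-z_*=z_*(1-\gamma z_*)$. Thus $z_*<\eta$ and $\theta(z_*)=1$. The polynomial $\eta-2\gamma\eta z+\gamma z^2$ is monotone on $[0,\eta]$. It equals $\eta>0$ at $0$ and $2z_*(1-\gamma z_*)^2>0$ at $z_*$. Hence $\theta'<0$ and $\theta\ge1$ on $(0,z_*]$. Next,

$$\Psi'=\frac{2D}z-D\Big(\frac{\theta'}\theta+\frac2z\Big)=-D\,\frac{\theta'}{\theta}>0,$$

and $\Psi=2\phi+\log(1-D)\to0$ as $z\to0$. So $\Psi\ge0$.

Both sides of Eq. (7) equal $(1+\theta abz^2)/(1+bz)^2$, because $1-bs=1/(1+bz)$ and $1-s=(1-az)/(1+bz)$. At $z_*$, Eq. (7) gives

$$e^{-\Psi(z_*)}=w^y(a+b/w)=e^{-I}.\tag{9}$$

(c) The derivative of $\delta\log\theta+\Psi$ is $(\delta-D)\theta'/\theta$. If $\delta\ge\delta_*$, the minimum is therefore at $z_*$ and equals $I$. If $\delta<\delta_*$, it is attained only at $z_\delta$, so it is less than $I$. There $\theta abz_\delta^2=\delta/(1-\delta)$, which gives Eq. (4). Finally, Eq. (8) and (b) show that $J$ is nonnegative, nondecreasing and concave, hence continuous on $(0,\infty)$. □

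The second lemma bounds a product by one term of its expansion. Expanding a product about its mean and exploiting real roots is an approach to limited independence used by Gopalan and Yehudayoff [7]. Their estimates lose factors exponential in the degree, whereas we can afford only a polynomial loss.

For real $u_1,\dots,u_n$, write $F(\zeta)=\prod_i(1+u_i\zeta)=\sum_{j\ge0}S_j\zeta^j$. Call $j\ge0$ a *peak* if $S_0\le S_1\le\dots\le S_j$ and $S_{j+1}\le S_j$.

**Lemma 3.** *Suppose that all $u_i>-1$, and let $\mu$ be the largest index with $S_0,\dots,S_\mu>0$.*

*(a) The ratios $\rho_j=jS_j/S_{j-1}$ are nonincreasing for $1\le j\le\mu+1$.*

*(b) If $j$ is a peak, then $\prod_i(1+u_i)\le e\sqrt{j+1}\,S_j$.*

*Proof.* If a nonzero real polynomial $f$ has only real zeros, then $(f'/f)'\le0$ wherever $f\ne0$. All nonzero derivatives of $F$ have only real zeros. Taking $f=F^{(j-1)}$ with $1\le j\le\mu$ gives $f(0)f''(0)\le f'(0)^2$, which is (a).

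We next claim the following. Suppose $f$ has only real zeros, $f>0$ on $[0,x]$, and

$$f(0),\dots,f^{(\nu)}(0)>0\ge f^{(\nu+1)}(0).$$

Then $f(x)\le\sum_{i=0}^\nu f^{(i)}(0)x^i/i!$.

Note that $f'/f$ is nonincreasing on $[0,x]$. For $\nu=0$ this gives $f'\le0$ there, which proves the claim. Let $\nu\ge1$ and $\zeta\in[0,x]$. If $f'(\zeta)>0$, then $f'>0$ on $[0,\zeta]$, and induction gives

$$f'(\zeta)\le\sum_{i=1}^{\nu}f^{(i)}(0)\,\zeta^{i-1}/(i-1)! .$$

If $f'(\zeta)\le0$, this holds trivially. Integration proves the claim. In particular, $F(1)\le S_0+\dots+S_\mu$.

Now let $j$ be a peak, so that $j\le\mu$. Put $\rho=\min(\rho_j,j+1)$, or $\rho=1$ if $j=0$. Then $j\le\rho\le j+1$. By (a), $\rho_i\ge\rho$ for $1\le i\le j$ and $\rho_i\le\rho$ for $j<i\le\mu$. Thus $i!\,S_i\le j!\,S_j\rho^{i-j}$ for $0\le i\le\mu$, and

$$F(1)\le\frac{j!\,e^\rho}{\rho^j}S_j\le\frac{(j+1)!\,e^{j+1}}{(j+1)^{j+1}}S_j\le e\sqrt{j+1}\,S_j .$$

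The last step uses $N!\le e\sqrt N(N/e)^N$. □

*Proof of Theorem 2.* By Eq. (3), the event in question is $\mathcal E=\{\sum Y_i\le my\}$.

(i) Let $R$ be a sum of independent Bernoulli variables with means $q_i$. Lemma 1 with $Q(x)=1-(1-1/w)x$, together with Eq. (9), gives

$$w^{my}\,\mathrm Ew^{-R}\le w^{my}(a+b/w)^m=e^{-mI}.$$

By Eq. (2) with $x=1-1/w$, we get $P(\mathcal E)\le e^{-mI}$.

For the additional factor we use convex comparison and exponential tilting, as in [3, 15]. Let $\lambda=\log w$ and $g(x)=(1+x)_+e^{-x}$. Replacing each $Y_i$ by a Bernoulli variable with the same mean cannot decrease the expectation of a convex function of the sum. Hence

$$P(\mathcal E)\le \mathrm E\big(1+\lambda(my-R)\big)_+\le e^{-mI}\,\mathrm E\,g\big(\lambda(my-\tilde R)\big),$$

where $P(\tilde R=j)$ is proportional to $w^{-j}P(R=j)$. The variable $\tilde R$ is again a sum of independent Bernoulli variables, with variance

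$$V=\sum_i\frac{p_iq_i/w}{(p_i+q_i/w)^2}\ge \frac{nv}{w}.$$

Fourier inversion and $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$ give

$$P(\tilde R=j)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos\omega)}d\omega\le\sqrt{\frac{\pi}{8V}} .$$

Since $g$ is unimodal with maximum $1$ and integral $e$, we have $\sum_jg(\lambda(my-j))\le1+e/\lambda$. This proves Eq. (5).

(ii) The map $s=z/(1+bz)$ takes $(0,z_*]$ onto $(0,s_*]$, where $s_*=1-w^{-1/2}$. We regard $\theta$ and $\Psi$ as functions of $s$. Put

$$u_i(s)=\frac{s(q_i-Y_i)}{1-sq_i}>-1,\qquad T(s)=\frac{(1-s)^{my}}{\prod_i(1-sq_i)},$$

and let $S_j(s)$ be the corresponding coefficients. Since $1-sY_i\ge(1-s)^{Y_i}$,

$$\prod_i(1+u_i(s))\ge T(s)\quad\text{on }\mathcal E.\tag{10}$$

*Second moments.* Let $Q(x)=(1-sx)^2+\theta s^2x(1-x)$. This polynomial is positive on $[0,1]$ and has $Q(0)=1$. Its coefficient of $x^2$ is $(1-\theta)s^2\le0$, so it factors as in Lemma 1. Also $Q(b)=(1-s)^{2y}e^{-\Psi}\le1$ by Lemma 2(b).

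By $2d$-wise independence, the products $\prod_{i\in K}u_i(s)$ with $|K|\le d$ are orthogonal, and their second moments factor. Using $\mathrm{var}(Y_i)\le p_iq_i$ and then Lemma 1, we obtain

$$\sum_{j=0}^d\theta^j\,\mathrm ES_j(s)^2\le\prod_i\big(1+\theta\,\mathrm Eu_i(s)^2\big)\le\prod_i\frac{Q(q_i)}{(1-sq_i)^2}\le T(s)^2e^{-m\Psi}.\tag{11}$$

*Two cases.* For every outcome, either some $j<d$ is a peak at $s_*$, or $d$ is a peak at some $s\in(0,s_*]$.

Indeed, if the first alternative fails, then $S_0<\dots<S_d$ at $s_*$. Take the least $s\in[0,s_*]$ with $S_0(s)\le\dots\le S_d(s)$. It is positive because $S_1(0)=0$. By minimality, $S_{i-1}(s)=S_i(s)$ for some $1\le i\le d$. Lemma 3(a) gives $\rho_{d+1}\le\rho_i=i\le d$, so $d$ is a peak at $s$.

Let $\mathcal E_1$ and $\mathcal E_2$ be the parts of $\mathcal E$ on which the two alternatives hold. On $\mathcal E_1$, Lemma 3(b) and Eq. (10) give $\sum_{j<d}S_j(s_*)^2\ge T(s_*)^2/(e^2(d+1))$. By Markov's inequality and Eq. (11) at $s_*$,

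$$P(\mathcal E_1)\le e^2(d+1)e^{-mI}.\tag{12}$$

If fewer than $d$ of the $Y_i$ have positive variance, then $S_d$ almost surely vanishes identically, and $P(\mathcal E_2)=0$. Otherwise put $Z(s)=S_d(s)/\|S_d(s)\|_2$. By Eqs. (8) and (11), $\|S_d(s)\|_2^2\le T(s)^2e^{-mJ(d/m)}$ for every $s$. Lemma 3(b) and Eq. (10) now give

$$\sup_{0<s\le s_*}Z(s)^2\ge\frac{e^{mJ(d/m)}}{e^2(d+1)}\quad\text{on }\mathcal E_2.\tag{13}$$

*The supremum.* Expand $Z(s)$ in the normalized products $\prod_{i\in K}(q_i-Y_i)$, where $K$ runs over the $d$-element sets of indices with positive variance. These products are orthonormal. The coefficients $c_K(s)$ satisfy $\sum_Kc_K^2=1$ and are proportional to $\prod_{i\in K}\sqrt{\mathrm{var}(Y_i)}/(1-sq_i)$. Therefore

$$c_K'=c_K\Big(g_K-\sum_Lc_L^2g_L\Big),\qquad g_K=\sum_{i\in K}\frac{q_i}{1-sq_i}\in\Big[0,\frac d{1-s}\Big].$$

So $\|Z'(s)\|_2^2$ is the variance of $g_K$ under the weights $c_K^2$, which gives $\|Z'(s)\|_2\le d/(2(1-s))$. Consequently,

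$$\mathrm E\sup_sZ(s)^2\le \mathrm EZ(s_*)^2+2\int_0^{s_*}\mathrm E|Z(s)Z'(s)|\,ds\le1+\frac d2\log w .$$

Apply Markov's inequality to Eq. (13), add Eq. (12), and use $J\le I$. This yields

$$P(\mathcal E)\le e^2(d+1)\Big(2+\frac d2\log w\Big)e^{-mJ(d/m)},$$

and Eq. (6) follows since $e^2<8$. □

**Remark 1.** With $p_*=p-\sigma^2/(q^2+\sigma^2)$, the exponent in Eq. (5) is

$$mI=n\Big[(p_*+t)\log\frac{p_*+t}{p_*}+(q-t)\log\frac{q-t}{q}\Big].$$

This is Hoeffding's exponent with $p$ lowered to $p_*$ and $q$ unchanged. For $\sigma=0$ we have $e^{-mI}=U_N=U_H$.

**Remark 2.** We have $e^{-mI}=\min_{0<x<1}(1-x)^{-n(q-t)}(1-bx)^{nq/b}$. If $\sigma>0$, then $0<q/b<1$, and every nonconstant term of the binomial series

$$(1-bx)^{q/b}=1-qx-\frac{\sigma^2}2x^2-\cdots$$

is negative. By Eq. (1), Zheng's bound keeps exactly the first three terms. Hence $e^{-mI}=c^nU_N$ with $c=c(p,\sigma^2,t)<1$. For fixed parameters with $\sigma>0$ and large $n$, even Eq. (6) with $d=\lceil m\delta_*\rceil$ is exponentially smaller than $U_N$.

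## 3 Sharpness and Comparisons

Fix $p,\sigma^2,t$ with $v>0$ and $0<t<q$, so that $a,b,y$ and $m/n$ are fixed. Let $P_n$ be the supremum of $P(\bar X>p+t)$ over independent variables in $[0,1]$ with these values of $p$ and $\sigma^2$. Let $P_{n,d}$ be the same supremum over $2d$-wise independent variables.

**Theorem 3.** (Sharpness) *(i) There is $c=c(p,\sigma^2,t)>0$ such that $P_n\ge c\,n^{-1/2}e^{-mI}$ for all large $n$.*

*(ii) Let $n\to\infty$ and $d/m\to\delta\in(0,\infty)$. If $\delta<a$ or $\delta\ge\delta_*$, then*

$$-\frac1m\log P_{n,d}\to J(\delta).$$

*This covers every $\delta>0$ when $\delta_*\le a$, and in particular when $t\le2v$.*

For (ii) we follow Peled, Yadin and Yehudayoff [12] in using duality and comparing polynomials with adjacent zeros to squares. Here the comparison is made through a quadratic form. Eq. (14) below reflects the known growth of Krawtchouk polynomials [9], and we prove it directly.

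*Proof.* We first choose the means. If $m$ is an integer, let $M=m$, take $q_1=\dots=q_M=b$, and set the other $q_i$ to zero.

Otherwise let $\tau=m-\lfloor m\rfloor$, and fix an integer $\ell\ge1$ with $b(1+1/\ell)\le1$. By the intermediate value theorem, some $\varepsilon\in[0,\tau/\ell]$ satisfies

$$\ell(1+\varepsilon)^2+(\tau-\ell\varepsilon)^2=\ell+\tau .$$

Take the first $M=\lfloor m\rfloor-\ell$ of the $q_i$ equal to $b$, the next $\ell$ equal to $b(1+\varepsilon)$, one equal to $b(\tau-\ell\varepsilon)$, and the rest zero.

In both cases $\sum q_i=mb$ and $\sum q_i^2=mb^2$, so $p$ and $\sigma^2$ have the prescribed values. Let $Y_1,\dots,Y_M$ be Bernoulli, and let $Y_i=q_i$ for $i>M$. These constants have a bounded sum. So there is an integer $r=my+O(1)$ such that $Y_1+\dots+Y_M=r$ implies $\bar X>p+t$. Below, $R_N$ denotes a binomial variable with parameters $N$ and $b$.

(i) We have $P_n\ge P(R_M=r)$ and $M=m+O(1)$, so Stirling's formula gives the claim.

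(ii) Theorem 2 and the continuity of $J$ give $P_{n,d}\le e^{-mJ(\delta)+o(m)}$. If $\delta\ge\delta_*$, the reverse bound follows from (i). Since $\delta_*<b$, it remains to treat $\delta<\min(a,b,\delta_*)$.

In what follows, $N=m+O(1)$ and $x=my+O(1)$ are integers, and $f$ is any real polynomial of degree at most $d$. The $o(m)$ terms do not depend on $f$.

*Step 1.* We show that

$$f(x)^2\le e^{mJ(\delta)+o(m)}\,\mathrm Ef(R_N)^2.\tag{14}$$

Let $k_j(x)$ be the coefficient of $\zeta^j$ in $G(\zeta)=(1-a\zeta)^x(1+b\zeta)^{N-x}$. It is a polynomial of degree $j$ in $x$. Moreover, $k_j(R_N)$ is the $j$th elementary symmetric polynomial of $N$ independent centered variables of variance $ab$. So the $k_j(R_N)$ are orthogonal with squared norms $\binom Nj(ab)^j$, and the Cauchy–Schwarz inequality gives

$$f(x)^2\le \mathrm Ef(R_N)^2\sum_{j=0}^d\frac{k_j(x)^2}{\binom Nj(ab)^j}.$$

Let a tilde indicate that $y$ is replaced by $x/N$. For large $n$ and $1\le j\le d$ we have $j/N<\tilde\delta_*$, and we put $z=\tilde z_{j/N}$. The function $\log|G(ze^{i\omega})|^2$ is concave in $\cos\omega$. Its derivative at $\cos\omega=1$ is $2zN\tilde D'(z)>0$, so it is largest at $\omega=0$. Cauchy's estimate gives $|k_j(x)|\le z^{-j}e^{N\tilde\phi(z)}$.

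We also have $\binom Nj(j/N)^j(1-j/N)^{N-j}\ge1/(N+1)$. By Eq. (4), the $j$th term of the sum is at most $(N+1)e^{N\tilde J(j/N)}$. The term with $j=0$ equals $1$. By Lemma 2(c), the sum is at most $(d+1)(N+1)e^{N\tilde J(d/N)}$. Since Eq. (4) is continuous in $(y,\delta)$, Eq. (14) follows.

*Step 2.* We show that

$$|f(x)f(x+1)|\le e^{mJ(\delta)+o(m)}\,\mathrm E[f(R_N)f(R_N+1)].\tag{15}$$

View $f(R_{N+1})$ as a function of $N+1$ independent bits, and expand it in orthonormal products of centered bits, with coefficients $\hat f_K$. The expected conditional variances in the individual bits add up to $\sum_K|K|\hat f_K^2$. Only sets with $|K|\le d$ occur, so

$$(N+1)ab\,\mathrm E\big(f(R_N+1)-f(R_N)\big)^2\le d\,\mathrm Ef(R_{N+1})^2 .$$

Also $\mathrm Ef(R_{N+1})^2=a\,\mathrm Ef(R_N)^2+b\,\mathrm Ef(R_N+1)^2$. Expanding the square gives

$$2\,\mathrm E[f(R_N)f(R_N+1)]\ge\frac{\min(a,b)-d/(N+1)}{ab}\,\mathrm Ef(R_{N+1})^2 .$$

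The fraction has a positive limit. Eq. (15) now follows from Eq. (14), applied with $N+1$ at the points $x$ and $x+1$.

*Step 3.* For large $n$ we have $2d<M$. Let $\mathcal C$ be the cone of polynomials of degree at most $2d$ that are nonnegative on $\{0,\dots,M\}$. It is pointed and polyhedral, and each extreme ray is spanned by a polynomial with $2d$ distinct zeros in this set.

These zeros are simple, so every maximal run of consecutive zeros avoiding $0$ and $M$ has even length. Up to a positive factor, such a polynomial is therefore

$$f(x)f(x+1)\qquad\text{or}\qquad x(M-x)f(x)f(x+1),\qquad \deg f\le d .$$

For the second type, the expectation at $R_M$ equals $M(M-1)ab\,\mathrm E[f(R_{M-2}+1)f(R_{M-2}+2)]$. Apply Eq. (15) to $f$ with $(N,x)=(M,r)$ for the first type, and to $f(\cdot+1)$ with $(N,x)=(M-2,r-1)$ for the second. We obtain $\Lambda=e^{mJ(\delta)+o(m)}$ such that

$$\mathrm Eg(R_M)-g(r)/\Lambda\ge0\qquad\text{for all }g\in\mathcal C .$$

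By Farkas' lemma, this linear functional on polynomials of degree at most $2d$ is integration against a nonnegative measure on $\{0,\dots,M\}$. Add the mass $1/\Lambda$ at $r$. The result is a probability law with the same first $2d$ moments as $R_M$.

Draw a size from this law, then a uniformly random subset of $\{1,\dots,M\}$ of that size, and let $Y_1,\dots,Y_M$ be its indicators. By equality of factorial moments, any $j\le2d$ of them all equal $1$ with probability $b^j$. So they are $2d$-wise independent with mean $b$, and their sum equals $r$ with probability at least $1/\Lambda$. This proves the limit.

Finally, $\delta_*\le a$ is equivalent to $\sqrt y\ge b-a$, which is clear if $b\le a$. If $b>a$ and $t\le2v$, then Eq. (3) gives $b-y\le2ab$, so $y\ge b(b-a)\ge(b-a)^2$. □

Suppose that $\delta_*\le a$. Since $J(\delta)<I$ exactly when $\delta<\delta_*$, the degree of independence needed to retain the exponent of the independent case is, up to $o(n)$,

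$$k_*=2m\delta_*=\frac{2n}{p_*+q}\Big(\sqrt{q(p_*+t)}-\sqrt{p_*(q-t)}\Big)^2 .$$

As $t\to0$, both $k_*$ and the exponent $mI$ are asymptotic to $nt^2/(2v)$. The sufficient degree $\lceil nt/q\rceil$ given in [13] for $U_H$ is linear in $t$.

Table 1 uses one parameter set from the first table of [16]. The values of $U_H$ and $U_N$ are quoted from there, and the other entries are computed from the rounded parameters. In all three rows $\delta_*<a$.

| $t$ | $U_H$ | $U_N$ | $e^{-mI}$ | $t/q$ | $k_*/n$ |
|---|---|---|---|---|---|
| 0.1 | 0.13 | 0.063 | 0.054 | 0.19 | 0.028 |
| 0.2 | $2.9\times10^{-4}$ | $2.6\times10^{-5}$ | $1.2\times10^{-5}$ | 0.39 | 0.11 |
| 0.4 | $2.7\times10^{-16}$ | $3.2\times10^{-19}$ | $1.3\times10^{-20}$ | 0.77 | 0.44 |

Table 1. Bounds for $n=100$ independent variables with $p=0.4822$ and $\sigma^2=0.0887$. The last two columns give the asymptotic fractions of independence in [13] and in this paper.

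## 4 Conclusions

For independent variables and fixed $p,\sigma^2,t$, Theorems 2 and 3 determine the worst-case tail up to a factor bounded in $n$. No refinement that uses only $n,p,\sigma^2,t$ can therefore have a better exponent. Under $2d$-wise independence, the bound with exponent $mJ(d/m)$ holds for all $d$ and $t$. For $d/m\to\delta>0$, we have proved this exponent optimal unless $a\le\delta<\delta_*$. That range is empty when $t\le2v$, and we leave the exact exponent inside it open.
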